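\documentclass[11pt, letterpaper, onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathbf{\Delta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title{{\LARGE \bf The Price of a Finite Horizon in Robust Predictive Control \\ of Time-Varying Systems with Dynamic Model Uncertainty}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
In this paper, we study robust constraint satisfaction for a linear time-varying system whose nominal matrices are revealed $T$ steps in advance. The system has bounded polytopic constraints, bounded disturbances, and two separately $\ell_\infty$-norm-bounded error operators with unlimited memory, one acting on the state and one on the input. The benchmark is the best causal controller that knows the entire nominal model. We show that the fraction of the benchmark's model uncertainty that a finite horizon can guarantee is exactly $2-\sqrt2\approx0.586$. One controller achieves this fraction in every dimension, once the disturbance bound is lowered by $O(1/T)$. For every larger fraction there is a scalar system on which all controllers fail, for every finite horizon. When the benchmark is infinite-horizon System Level Synthesis with lumped uncertainty bounds, the exact fraction is $2/3$, and one quadratic program per step achieves it. The fraction is $1$ if the errors are memoryless or only one operator is present.
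\end{abstract}

\section{Introduction}

Model predictive control (MPC) enforces constraints by repeatedly solving an optimal control problem (OCP) over a window of $T$ steps. Under model uncertainty it can be conservative for two reasons: the robust OCP is usually solved only approximately, and the window is finite.

The first reason has been studied extensively. Tube MPC~\cite{langson} encloses the uncertain trajectories in sets of a fixed shape, and min-max feedback MPC~\cite{scokaert} optimizes over a scenario tree. Chen, Wang, Morari, Preciado and Matni~\cite{source} apply System Level Synthesis (SLS)~\cite{anderson} to a general version of the problem. Their nominal model is linear time-varying (LTV), and their OCP is robust to two causal LTV operators $\DD_A,\DD_B$, of the kind used in $\ell_1$ robust control~\cite{khammash}, which may depend on past states and inputs. Later SLS formulations~\cite{lumped,filter} reduce conservativeness by lumping the model error with the disturbance and optimizing a bound on the sum.

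For the second reason, the known guarantees improve quickly with the horizon. Predictive control of unconstrained, uniformly controllable LTV systems with well-conditioned costs has competitive ratio $1+O(\lambda^T)$ with $\lambda<1$~\cite{lin21}. For constrained linear systems with disturbance preview, under stabilizability and interiority assumptions, the safe set converges exponentially to its infinite-preview limit~\cite{liuozay}. Controllers with finite preview of a switching signal can be synthesized by semidefinite programming~\cite{essick}. These works do not treat model errors with memory.

We show that for the uncertainty of~\cite{source} a loss remains however long the horizon is, and we determine it exactly. Our contributions are the following.
\begin{enumerate}
\item Suppose that the constraints can be met with full knowledge of the nominal model. Then a horizon-$T$ controller meets them when the model uncertainty is scaled by $2-\sqrt2$ and the disturbance bound is lowered by $D/T$, where $D$ is the diameter of the state constraint set.
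\item If the infinite-horizon problem has a lumped SLS certificate, the factor improves to $2/3$. The controller solves one quadratic program (QP) per step and needs no invariant terminal set.
\item Both factors are optimal, already for one state and one input. This holds for all controllers with finite preview, so no better relaxation, terminal set or policy class can improve them.
\end{enumerate}
Table~\ref{tab} collects the results. Two of our tools come from online algorithms. We average staggered plans, as in Averaging Fixed Horizon Control~\cite{afhc}. The first step of our example for $2/3$ is the standard two-variable dilemma of online fractional covering~\cite{buchbinder}.

\begin{table}[h]
\centering\footnotesize
\caption{Fraction of the benchmark's model uncertainty that a long finite horizon can guarantee}
\label{tab}
\begin{tabular}{l|l|c|l}
\toprule
Model uncertainty & Benchmark (knows the whole nominal model) & Fraction & Result\\ \midrule
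Memoryless & any causal controller & $1$ & Proposition~\ref{prop:one}\\
One operator with memory & any causal controller & $1$ & Proposition~\ref{prop:one}\\
Two operators with memory & lumped SLS & $2/3$ & Theorems~\ref{thm:sls}, \ref{thm:lower}\\
Two operators with memory & any causal controller & $2-\sqrt2$ & Theorems~\ref{thm:main}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:plans} describes the finite-horizon plans that we use. Section~\ref{sec:upper} constructs the controllers. Section~\ref{sec:ex} gives the matching examples, and Section~\ref{sec:concl} concludes.

\textbf{Notation}: $\|\cdot\|$ is the $\ell_\infty$ norm or the operator norm it induces. For $P,Q\in\RR^2_+$ we write $|P|=P_1+P_2$ and let $P\vee Q$ be the entrywise maximum. Vector inequalities are entrywise. Signals of the running system are written $x(k)$, and planned signals carry subscripts.

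\section{Problem Formulation}\label{sec:form}

Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=\hat A_kx(k)+\hat B_ku(k)+\eta(k),\qquad \eta=\DD_Ax+\DD_Bu+w,\qquad x(0)=x_0,
\end{equation}
where $\DD_A,\DD_B$ are unknown causal linear operators, that is, infinite block-lower-triangular matrices. A \emph{setting} consists of compact polytopes $\cX\subset\RR^n$ and $\cU\subset\RR^m$, a state $x_0\in\cX$, and bounds $\epsilon_A,\epsilon_B\ge0$ and $\sigma_w>0$. Let $D$ be the $\ell_\infty$ diameter of $\cX$. A \emph{nominal model} is a sequence $(\hat A_k,\hat B_k)_{k\ge0}$.

Controllers are deterministic, know the setting and observe the state. They may be nonlinear and may use the whole past. A controller is \emph{safe at level} $(\theta,\sigma)$ if $x(k)\in\cX$ and $u(k)\in\cU$ for all $k$ whenever
\[
\|\DD_A\|\le\theta\epsilon_A,\qquad \|\DD_B\|\le\theta\epsilon_B,\qquad \|w\|\le\sigma .
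\]
A nominal model is \emph{feasible} if some controller designed for that model is safe at level $(1,\sigma_w)$. A \emph{horizon-$T$ controller} sees $(\hat A_j,\hat B_j)$ only for $j<k+T$ when it chooses $u(k)$.

\begin{problem}\label{prob}
Find the supremum $\theta^\star$ of the numbers $\theta\in[0,1]$ with the following property. For every setting and every $\sigma\in[0,\sigma_w)$, there are a finite $T$ and a horizon-$T$ controller that is safe at level $(\theta,\sigma)$ for every feasible nominal model.
\end{problem}

\begin{remark}
In~\cite{source}, operators with memory appear in the OCP as a generalization of the memoryless errors of the plant. Here the plant itself carries them. The MPC of~\cite{source} is a horizon-$T$ controller, provided its terminal set does not depend on unseen nominal matrices. It remains one if each OCP is solved exactly over all causal policies.
\end{remark}

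The memory of the operators is captured by two numbers. Define the \emph{running peak}
\[
\mu(k)=\bigvee_{j\le k}p(x(j),u(j))\in\RR^2_+,\qquad p(x,u)=(\epsilon_A\|x\|,\ \epsilon_B\|u\|).
\]
A trajectory can occur at level $(\theta,\sigma)$ if and only if
\begin{equation}\label{eq:lump}
\|\eta(k)\|\le\sigma+\theta|\mu(k)|\qquad\text{for all }k.
\end{equation}
Necessity is the triangle inequality. For sufficiency, split $\eta(k)$ into three parallel vectors of norms at most $\sigma$, $\theta\mu_1(k)$ and $\theta\mu_2(k)$. The first is $w(k)$. To produce the second, give block row $k$ of $\DD_A$ a single nonzero column, at a largest entry of $x(0),\dots,x(k)$. The third is produced by $\DD_B$ in the same way.

\section{Finite-Horizon Plans}\label{sec:plans}

We use two kinds of plans for a block of times $k\le t<\ell$, where $\ell=\infty$ is allowed. A plan must start at $x_0$ if $k=0$. Otherwise its initial state is free.

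\subsection{SLS Certificates}
The following is the lumped SLS formulation~\cite{lumped,filter}, with nondecreasing bounds to account for memory. A \emph{certificate} consists of bounds $0\le P_k\le P_{k+1}\le\cdots$ in $\RR^2$, a nominal trajectory $(z_t,v_t)$, and system responses $\Phi_x^{t,j},\Phi_u^{t,j}$ for $k\le j<t$. They must satisfy
\[
z_{t+1}=\hat A_tz_t+\hat B_tv_t,\qquad
\Phi_x^{t+1,j}=\hat A_t\Phi_x^{t,j}+\hat B_t\Phi_u^{t,j},\qquad
\Phi_x^{t+1,t}=(\sigma_w+|P_t|)I .
\]
In addition, for all $\|\tilde w_j\|\le1$ the signals
\begin{equation}\label{eq:resp}
x_t=z_t+\sum_{j=k}^{t-1}\Phi_x^{t,j}\tilde w_j,\qquad u_t=v_t+\sum_{j=k}^{t-1}\Phi_u^{t,j}\tilde w_j
\end{equation}
must satisfy $x_t,x_{t+1}\in\cX$, $u_t\in\cU$ and $p(x_t,u_t)\le P_t$ for $k\le t<\ell$. These conditions bound $\ell_1$ norms of rows, so on a finite block they have a linear programming description of polynomial size.

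A nominal model is \emph{certifiable} if it has a certificate on $0\le t<\infty$. Such a model is feasible: apply~\eqref{eq:resp} with $\tilde w_j=\eta(j)/(\sigma_w+|P_j|)$ and use~\eqref{eq:lump} inductively. Let $\theta^\star_{\rm SLS}$ be the answer to Problem~\ref{prob} with ``certifiable'' in place of ``feasible''.

\subsection{Scenario Trees}
General policies are represented by trees, as in~\cite{scokaert}. A node $\nu$ at time $t$, where $k\le t\le\ell$, is a sequence of $t-k$ vectors from $\{-1,1\}^n$. A \emph{tree} $\tau$ assigns $x_\nu\in\cX$ to every node. To every node at a time $t<\ell$ it also assigns $u_\nu\in\cU$ and $r_\nu\ge0$, with
\[
x_{\nu e}=\hat A_tx_\nu+\hat B_tu_\nu+r_\nu e\qquad\text{for all }e\in\{-1,1\}^n .
\]
Let $N_\nu$ be the entrywise maximum of $p$ over $\nu$ and its ancestors. For $M\in\RR^2_+$, the tree is \emph{$(\theta,M)$-valid} if
\[
r_\nu\ge\sigma_w+\theta|M\vee N_\nu|\qquad\text{for all nodes before time }\ell .
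\]
This condition is jointly convex in $(\tau,M)$. On a finite block the $(\theta,M)$-valid trees form a compact convex set. On it we define the continuous convex functions
\begin{equation}\label{eq:triple}
a_1(\tau)=\max_\nu(N_\nu)_1,\qquad a_2(\tau)=\max_\nu(N_\nu)_2,\qquad s(\tau)=\max_\nu|N_\nu|,
\end{equation}
where $\nu$ ranges over the nodes at time $\ell-1$.

\begin{lemma}\label{lem:exec}
Let $\tau$ be $(\theta,M)$-valid on a finite block. Suppose that $x(k)$ is its root state and that $M$ is the running peak before time $k$. Then some causal policy is safe on the block at level $(\theta,\sigma_w)$. The new running peak is $M\vee N$ for some $N\in\RR^2_+$ with
\begin{equation}\label{eq:N}
N_1\le a_1(\tau),\qquad N_2\le a_2(\tau),\qquad |N|\le s(\tau).
\end{equation}
\end{lemma}
\begin{proof}
Keep track of the distribution of a random node $\nu$ at time $t$ with $x(t)=\EE x_\nu$, and apply $u(t)=\EE u_\nu$. By convexity the constraints hold, and the peak $N$ of the block so far is at most $\EE N_\nu$. This gives~\eqref{eq:N} at the end of the block. It also gives $\|\eta(t)\|\le\sigma_w+\theta|M\vee N|\le\EE r_\nu$. Extend $\nu$ by an independent sign vector $e$ with mean $\eta(t)/\EE r_\nu$. Then $x(t+1)=\EE x_{\nu e}$.
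\end{proof}

\section{Robust MPC with a Finite Horizon}\label{sec:upper}

\subsection{Joining Consecutive Plans}
Divide time into blocks of length at most $T$. A \emph{resetting controller} is a horizon-$T$ controller with one fictitious ability: at the start of each block after the first, it may replace the state by any other. Both states must lie in $\cX$, and only the new one enters the running peak. Averaging staggered copies, as in~\cite{afhc}, removes the need for this ability.

\begin{lemma}\label{lem:avg}
Let $T\ge\max\{2,D/\sigma_w\}$, and fix a class of nominal models. Suppose that for every division into blocks some resetting controller is safe on the class at level $(\theta,\sigma_w)$. Then some horizon-$T$ controller is safe on the class at level $(\theta,\sigma_w-D/T)$.
\end{lemma}
\begin{proof}
Simulate $T$ resetting controllers, where copy $i\in\{1,\dots,T\}$ resets at times $i,i+T,\dots$. Apply the average of their inputs. We feed the copies admissible perturbations so that the real state remains the average of their states. Safety then follows from convexity.

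Suppose this has been done up to time $k$. Put $\rho^i=\sigma_w-D/T+\theta|\mu^i(k)|\ge0$, where $\mu^i$ is the running peak of copy $i$. By~\eqref{eq:lump} and convexity, $\|\eta(k)\|$ is at most the average of the $\rho^i$. After observing $x(k+1)$, we can therefore write $\eta(k)$ as the average of parallel vectors $\eta^i$ with $\|\eta^i\|\le\rho^i$.

Exactly one copy $j$ resets at time $k+1$. Give it $\eta^j$, so that it reaches some state $y$ and resets to some $\xi\in\cX$. Any further perturbation of norm $D/T$ would have been admissible, so the ball of that radius around $y$ lies in $\cX$. Hence $\|y-\xi\|\le D-D/T$. Give every other copy $\eta^i+(y-\xi)/(T-1)$. This has norm at most $\rho^i+D/T$, so it is admissible, and the new states average to $x(k+1)$.
\end{proof}

The state can thus be handed from one plan to the next at vanishing cost. The running peak cannot, because it never decreases. A plan may have to choose between a large state and a large input before it knows which of the two the future will force anyway. The two controllers below differ in how they hedge this choice.

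\subsection{Guarantee against Infinite-Horizon SLS}
Let $L=\left[\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right]$. The resetting controller stores $M\in\RR_+^2$, initially $0$. For the block $k\le t<\ell$ it solves the QP
\begin{equation}\label{eq:qp}
\min\ \|P_{\ell-1}\|_2^2\qquad\text{over certificates on the block with } M\le LP_k .
\end{equation}
It starts from $z_k$ and applies~\eqref{eq:resp} with $\tilde w_j=\eta(j)/(\sigma_w+|P_j|)$. At the end of the block it replaces $M$ by $M\vee P_{\ell-1}$. After the averaging of Lemma~\ref{lem:avg}, this takes $T$ QPs at time $0$ and one at each later time.

\begin{thm}\label{thm:sls}
For every setting and every $T\ge\max\{2,D/\sigma_w\}$, this horizon-$T$ controller is safe at level $(2/3,\ \sigma_w-D/T)$ for every certifiable nominal model. In particular, all its QPs are feasible.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

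\subsection{Guarantee against Arbitrary Controllers}
Under a general policy the peaks depend on the disturbance, so a plan produces a set of possible peaks. Put $g=1/\sqrt2$ and $c=1+g$, so that $1/c=2-\sqrt2$. Define
\begin{equation}\label{eq:C}
\begin{aligned}
\cC(M)&=\{q\in\RR^2_+:\ |M\vee q|\le c|q|\}\\
&=\{q\in\RR_+^2:\ cq_1+gq_2\ge M_1,\ \ gq_1+cq_2\ge M_2,\ \ c|q|\ge|M|\}.
\end{aligned}
\end{equation}
This set is closed, convex and upward closed. If $q\in\cC(M)$, then $|M\vee N|\le c|q\vee N|$ for every $N$. Therefore
\begin{equation}\label{eq:sim}
\text{if } q\in\cC(M),\text{ every }(1,q)\text{-valid tree is }(1/c,M)\text{-valid}.
\end{equation}
In words, a controller with peak $M$ that faces the fraction $1/c$ can imitate a benchmark with peak $q$. Our controller must preserve this relation although it knows neither $q$ nor the benchmark's tree $\tau$. Let
\[
R(q,\tau)=\operatorname{conv}\{q\vee N_\nu:\ \nu\text{ a node at time }\ell-1\}
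\]
be the convex hull of the benchmark's possible peaks after the block. The key step is that one tree serves for all $(q,\tau)$ at once.

\begin{lemma}\label{lem:select}
Let $M\in\RR^2_+$, and let $\cT$ be a nonempty compact convex set of trees on a finite block. There is $\bar\tau\in\cT$ such that every $N\in\RR^2_+$ obeying~\eqref{eq:N} for $\bar\tau$ satisfies
\[
R(q,\tau)\cap\cC(M\vee N)\ne\emptyset\qquad\text{for all } q\in\cC(M),\ \tau\in\cT .
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

This yields our main guarantee.

\begin{thm}\label{thm:main}
For every setting and every $T\ge\max\{2,D/\sigma_w\}$, some horizon-$T$ controller is safe at level $(2-\sqrt2,\ \sigma_w-D/T)$ for every feasible nominal model.
\end{thm}
\begin{proof}
See Appendix.
\end{proof}

The trees have exponential size, and we claim no efficient implementation of this controller.

\begin{remark}
If $\epsilon_A\|x_0\|>0$, the disturbance bound need not be lowered. Indeed $|\mu(k)|\ge\epsilon_A\|x_0\|$. By~\eqref{eq:lump}, safety at level $(\theta,\sigma_w-D/T)$ then implies safety at level $(\theta-D/(T\epsilon_A\|x_0\|),\ \sigma_w)$, whenever the first entry is nonnegative.
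\end{remark}

The loss of a constant factor requires both memory and two operators.

\begin{proposition}\label{prop:one}
Theorem~\ref{thm:main} holds with $1$ in place of $2-\sqrt2$ if $\epsilon_A\epsilon_B=0$. The same is true if $\DD_A,\DD_B$ are restricted to be block diagonal in the definitions of both safety and feasibility.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $\theta>2-\sqrt2$ there are a setting with $n=m=1$, a bound $\sigma\in(0,\sigma_w)$ and at most five pairs $(\hat A,\hat B)$ with the following property. For every $T$, there are two feasible nominal models made of these pairs such that no horizon-$T$ controller is safe at level $(\theta,\sigma)$ for both.
\item[(b)] For every $\theta>2/3$ the same holds with two certifiable nominal models.
\end{enumerate}
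Together with Theorems~\ref{thm:sls} and~\ref{thm:main}, this gives $\theta^\star=2-\sqrt2$ and $\theta^\star_{\rm SLS}=2/3$.
\end{thm}

The rest of this section proves the theorem. An opening phase forces one of the two peaks to be about $g$ or more. After a wait longer than the horizon, the model closes a loop that drives the other peak. The loop has a dead zone, which protects a controller that chose the right peak to raise.

\subsection{Example setup}
Let $g=1/\sqrt2$ in case (a) and $g=1/2$ in case (b). Put $c=1+g$, so that $c\theta>1$. Fix $h\in(0,1/50]$ small enough that
\begin{equation}\label{eq:gamma}
\gamma:=c\theta(g-2h)-g-22h>0 .
\end{equation}
Put $d=c+g+20h\in[2,3]$ and take
\[
\epsilon_A=\epsilon_B=\epsilon=h^2,\qquad \sigma_w=1,\qquad\sigma=1-h,\qquad \cX=\cU=[-1/h,\ 2/\epsilon].
\]
In case (a), $x_0=0$ and the opening has two steps:
\[
x(1)=u(0)+\eta(0),\qquad x(2)=(g/\epsilon)\,x(1)+u(1)+\eta(1).
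\]
In case (b), $x_0=1$ and the opening has one step, $x(1)=x(0)/\epsilon-u(0)+\eta(0)$. The other three modes are
\[
\text{idle: } x^+=\eta,\qquad
\text{state test: } x^+=\frac{cx+hd\,u}{\epsilon}+\eta,\qquad
\text{input test: } x^+=\frac{cx+\epsilon u}{hd}+\eta .
\]
Both nominal models begin with the opening and $T$ idle steps. The \emph{state model} then alternates state tests and idle steps forever. The \emph{input model} alternates input tests and idle steps. We call $\mu_1$ the \emph{tested} coordinate in the state model, and $\mu_2$ the tested coordinate in the input model.

\subsection{Both models are feasible}
For $\lambda\in\{0,1\}$, let $P^\lambda$ have tested coordinate $\lambda+3h$ and other coordinate $(1-\lambda)g/c+3h$. Put $r=1+|P^\lambda|\le3$. We first give an affine policy for the steps after the opening. It keeps the constraints and $p\le P^\lambda$ for all perturbations with $|\eta|\le r$.

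Since $6c+3d\le20$, we have $cr=c+g+\lambda+6ch\le\lambda+d(1-3h)$. Thus
\begin{equation}\label{eq:range}
-d(1-3h)\le\lambda\pm cx\le 2d\qquad\text{whenever }|x|\le r .
\end{equation}
At an idle step apply $u=0$. Every test follows an idle step, so it starts with $|x|\le r$.
\begin{itemize}
\item At a state test apply $u=(\lambda-cx)/(hd)$. By~\eqref{eq:range}, $u\in[-1/h,2/h]$. The next state is $\lambda/\epsilon+\eta$.
\item At an input test apply $u=\lambda/\epsilon$. By~\eqref{eq:range} and $|\eta|\le3$, the next state lies in $[-1/h,3/h]$.
\end{itemize}
In both cases the constraints and $p\le P^\lambda$ hold. By~\eqref{eq:lump}, it remains to finish the opening safely with peaks at most $P^0$ or at most $P^1$.

\textbf{Case (a):} Apply $u(0)=g/c$ in the state model and $u(0)=-g/c$ in the input model. Then apply $u(1)=(g/\epsilon)\max\{-x(1),0\}$, which gives
\[
x(2)=(g/\epsilon)\max\{x(1),0\}+\eta(1).
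\]
Here $|\eta(0)|\le1+\epsilon$ and $|\eta(1)|\le3$, so the constraints hold. One peak is at most $g|x(1)|+3\epsilon$, and the other is at most $3h$. If $x(1)$ has the sign of $u(0)$, the first is the tested one, and $|x(1)|\le1+g/c+\epsilon=1/g+\epsilon$. The peaks are then at most $P^1$. Otherwise the first is the untested one, and $|x(1)|\le1-g/c+\epsilon=1/c+\epsilon$. The peaks are then at most $P^0$. Hence both models are feasible.

\textbf{Case (b):} Apply $u(0)=0$ in the state model and $u(0)=1/\epsilon$ in the input model, and use $\lambda=1$. The whole policy is affine. It keeps the constraints and $p\le P^1$ for all $|\eta(t)|\le1+|P^1|$. Substituting $\eta(t)=(1+|P^1|)\tilde w_t$ gives a certificate with the constant bound $P^1$.

\subsection{Every finite horizon fails}
Suppose that a horizon-$T$ controller is safe for both models at level $(\theta,1-h)$. It applies the same $u(0)$ in both. We first find a model in which the untested coordinate of $\mu$ can reach $g-2h$.
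\begin{itemize}
\item In case (a) with $u(0)\ge0$, take the input model, $\eta(0)=1-h$ and $\eta(1)=0$. Since $u(1)\ge-1/h$, we get $\epsilon x(2)\ge g(1-h)-h$.
\item In case (a) with $u(0)<0$, take the state model, $\eta(0)=-(1-h)$ and $\eta(1)=0$. The constraint $x(2)\ge-1/h$ forces $\epsilon u(1)\ge g(1-h)-h$.
\item In case (b), take $\eta(0)=0$. Then $\epsilon x(1)+\epsilon u(0)=1$, so one term is at least $1/2=g$. Take the model that tests the other coordinate.
\end{itemize}

Now consider an idle step that precedes a test. Let $\mu$ be the running peak at this step and put $\rho=1-h+\theta|\mu|$. Choose $\eta=\rho$ in the state model and $\eta=-\rho$ in the input model. Choose $\eta=0$ at the test itself. In a state test, $u\ge-1/h$ gives $\epsilon x^+\ge c\rho-d$. In an input test, $x^+\ge-1/h$ forces $\epsilon u\ge c\rho-d$. In either case the tested coordinate becomes at least
\[
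c\rho-d=c\theta|\mu|-g-(c+20)h\ \ge\ \mu_{\rm tested}+\gamma,
\]
by $c\theta>1$ and~\eqref{eq:gamma}. It therefore grows by $\gamma$ at every test. The constraints bound it by $2$, a contradiction. This proves Theorem~\ref{thm:lower}.\qed

\section{Conclusion}\label{sec:concl}

For LTV systems with separate dynamic errors on the state and the input, finite preview guarantees exactly the fraction $2-\sqrt2$ of the model uncertainty that is tolerable with the full nominal model. Relative to lumped SLS the fraction is exactly $2/3$, and a QP achieves it. The loss arises because the errors remember early decisions for longer than any controller can look ahead. These results concern worst-case constraint satisfaction and do not address closed-loop cost. The examples use asymmetric constraints and errors with unlimited memory. We have not determined the constants for symmetric constraints or fading memory.

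\appendix

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sls}}]
Let $P_t^\star$ be the bounds of an infinite certificate. We show by induction that, at the start $k$ of each block, $M$ bounds the earlier running peak and $M\le LP_k^\star$. This is clear for $k=0$.

Setting $\tilde w_j=0$ for $j<k$ restricts the infinite certificate to the block. The restriction is feasible for~\eqref{eq:qp}, so the QP has an optimal solution. Let $P_t$ be its bounds. If $\|\tilde w_j\|\le1$ for $k\le j<t$, then $\mu(t)\le M\vee P_t\le LP_t$. Since $|LP_t|=\frac32|P_t|$, at level $(2/3,\sigma_w)$ inequality~\eqref{eq:lump} gives $\|\tilde w_t\|\le1$. So the block is safe, and $M\vee P_{\ell-1}$ bounds the new running peak.

Write $Y=P_{\ell-1}$ and $Z=P^\star_{\ell-1}$. The feasible set is convex, so optimality gives $\|Y\|_2^2\le Y^\top Z$. Hence
\[
Y_1\|Y\|_2^2\le Y_1^2Z_1+Y_1Y_2Z_2\le\|Y\|_2^2\,(Z_1+Z_2/2),
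\]
and likewise for $Y_2$. Thus $Y\le LZ$. As $P^\star_t$ is nondecreasing, $M\vee Y\le LP_\ell^\star$. This completes the induction, and Lemma~\ref{lem:avg} gives the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:select}}]
Call the sets $R=R(q,\tau)$ with $q\in\cC(M)$ and $\tau\in\cT$ \emph{candidates}. Every $P\in R(q,\tau)$ satisfies $P\ge q$, and hence $P\in\cC(M)$. For $\beta\in[0,1]$ define
\begin{align*}
H_1(\beta)&=\min_R\max_{P\in R}\,[cP_1+(g+\beta)P_2],& E_1&=\min_{\beta}\,[H_1(\beta)-\beta M_2],\\
H_2(\beta)&=\min_R\max_{P\in R}\,[(g+\beta)P_1+cP_2],& E_2&=\min_{\beta}\,[H_2(\beta)-\beta M_1].
\end{align*}
The minima are attained, because the inner maxima are continuous in $(\beta,q,\tau)$ and are at least $g|q|$. Let
\[
\cS=\{Q\in\RR^2_+:\ Q_1+\beta Q_2\le H_1(\beta)\text{ and }\beta Q_1+Q_2\le H_2(\beta)\text{ for all }\beta\in[0,1]\}.
\]
This set is downward closed in $\RR^2_+$.

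\textbf{Step 1: it suffices to ensure $M\vee N\in\cS$.} Suppose that a candidate $R$ misses $\cC(Q)$. By~\eqref{eq:C} and the minimax theorem, there are $\alpha_1,\alpha_2,\alpha_3\ge0$ such that for all $P\in R$,
\[
\alpha_1(cP_1+gP_2)+\alpha_2(gP_1+cP_2)+\alpha_3c|P|<\alpha_1Q_1+\alpha_2Q_2+\alpha_3|Q| .
\]
By symmetry assume $\alpha_1\ge\alpha_2$. Scale so that $\alpha_1+\alpha_3=1$, and put $\beta=\alpha_2+\alpha_3\in[0,1]$. The right side is $Q_1+\beta Q_2$. On the left, the coefficient of $P_1$ is at least $c$, and that of $P_2$ is $\beta+g(\alpha_1+\beta)\ge\beta+g$. So $H_1(\beta)<Q_1+\beta Q_2$, and $Q\notin\cS$.

\textbf{Step 2: $E_i\ge M_i$, and $(M_1,E_2),(E_1,M_2)\in\cS$.} For $P\in\cC(M)$,
\[
cP_1+(g+\beta)P_2=(1-\beta)(cP_1+gP_2)+\beta c|P|\ \ge\ (1-\beta)M_1+\beta c|P|\ \ge\ M_1+\beta M_2 .
\]
The last bound gives $E_1\ge M_1$. The middle one gives
\[
H_1(\beta)\ge(1-\beta)M_1+\beta H_2(1)\ge M_1+\beta E_2 .
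\]
Also $H_2(\beta)\ge\beta M_1+E_2$ by definition, so $(M_1,E_2)\in\cS$. The other two claims are symmetric.

\textbf{Step 3: the candidates that attain $E_i$.} Let $\beta$ and $R=R(q,\tau)$ attain $E_2$, so that
\begin{equation}\label{eq:champ}
gP_1+cP_2+\beta(P_1-M_1)\le E_2\qquad\text{for all }P\in R .
\end{equation}
Suppose first that $P_1\le M_1$ throughout $R$. Since $P\in\cC(M)$, we have
\[
P_2\le c|P|-M_1=gP_1+cP_2+(P_1-M_1)\le E_2 .
\]
The choice $\bar\tau=\tau$ then gives $M\vee N\le(M_1,E_2)\in\cS$, and the lemma is proved.

Otherwise some $P\in R$ has $P_1>M_1$. Put $F=E_2-gM_1$. At this point~\eqref{eq:champ} gives $F\ge cq_2\ge0$. Next apply~\eqref{eq:champ} at a point with $P_2\ge a_2(\tau)$. Using in turn $P_1\ge q_1$, $g+\beta\ge\beta c$, $q\in\cC(M)$ and $q_2\le F/c$, we obtain
\[
c\,a_2(\tau)\le E_2+\beta M_1-(g+\beta)q_1\le E_2+\beta(M_1-cq_1)\le E_2+\beta gq_2\le E_2+\frac{\beta gF}{c}.
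\]
Finally, $g+\beta\le c$ and~\eqref{eq:champ} give $(g+\beta)s(\tau)\le E_2+\beta M_1$. This rearranges to
\[
g^2s(\tau)\le gE_2-\frac{\beta gF}{g+\beta}\le gE_2-\frac{\beta gF}{c}.
\]
Add the last two displays, and argue in the same way for $E_1$. We may thus assume that for each $i\in\{1,2\}$ some $\tau_i\in\cT$ satisfies
\begin{equation}\label{eq:poly}
g\,s(\tau_i)\le E_i,\qquad c\,a_i(\tau_i)+g^2s(\tau_i)\le cE_i .
\end{equation}

\textbf{Step 4: choice of $\bar\tau$.} We claim that some $\bar\tau\in\cT$ satisfies
\begin{equation}\label{eq:want}
a_i(\bar\tau)\le E_i,\qquad(1-\beta)a_i(\bar\tau)+\beta s(\bar\tau)\le H_i(\beta)\qquad(i=1,2,\ \ \beta\in[0,1]).
\end{equation}
This implies the lemma. Indeed, $N_1+\beta N_2=(1-\beta)N_1+\beta|N|$, and symmetrically, so $N\in\cS$. By Step 2, the points $M$, $(M_1,N_2)$ and $(N_1,M_2)$ also lie in $\cS$. The point $M\vee N$ is one of these four.

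Suppose the claim fails. By compactness, finitely many of the convex inequalities~\eqref{eq:want} are inconsistent on $\cT$. By separation, some convex combination of them is violated everywhere on $\cT$. Write this combination as $\alpha_1a_1+\alpha_2a_2+\alpha_3s\le\Lambda$, where the $\alpha_i$ are nonnegative and sum to $1$. Then
\[
\omega:=\min_{\cT}\,(\alpha_1a_1+\alpha_2a_2+\alpha_3s)>\Lambda .
\]
Since $a_1,a_2\le s$, every $\tau\in\cT$ satisfies
\begin{equation}\label{eq:omega}
\omega\le\alpha_ia_i(\tau)+(1-\alpha_i)s(\tau)\qquad(i=1,2).
\end{equation}
We now bound each right side of~\eqref{eq:want} from below in terms of $\omega$. Put
\[
\psi(\alpha)=\Big(\frac\alpha c+\frac{1-\alpha}g\Big)^{-1}=\frac{g}{1-\alpha/c},\qquad
\tilde\psi(\alpha)=\min\{\psi(\alpha),1/\alpha\}.
\]

The tree attaining $H_i(\beta)$ has $c\,a_i\le H_i(\beta)$ and $(g+\beta)s\le H_i(\beta)$. By~\eqref{eq:omega},
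\[
H_i(\beta)\ge\omega\Big(\frac{\alpha_i}c+\frac{1-\alpha_i}{g+\beta}\Big)^{-1}\ge\omega\,[(1-\beta)\psi(\alpha_i)+\beta c].
\]
The second inequality holds because the middle expression is concave in $\beta$, with equality at $\beta=0$ and $\beta=1$.

On the polygon of nonnegative pairs $(a_i,s)$ defined by~\eqref{eq:poly}, the right side of~\eqref{eq:omega} is largest at $(E_i,0)$ or at $(E_i/c,E_i/g)$. Hence $\omega\le E_i\max\{\alpha_i,1/\psi(\alpha_i)\}$, that is, $E_i\ge\omega\tilde\psi(\alpha_i)$.

Taking the same convex combination of these bounds gives
\begin{equation}\label{eq:final}
\Lambda\ge\omega\,[\alpha_1\tilde\psi(\alpha_1)+\alpha_2\tilde\psi(\alpha_2)+\alpha_3c].
\end{equation}
It remains to show that the bracket is at least $1$, which contradicts $\omega>\Lambda$. This is immediate if $\tilde\psi(\alpha_i)=1/\alpha_i$ for some $i$. Otherwise consider $f(\alpha)=\alpha\psi(\alpha)$, which is convex on $[0,1]$. The choice $g=1/\sqrt2$ gives $1-1/(2c)=g$, so $f(1/2)=1/2$ and $f'(1/2)=1/g$. By the tangent line at $1/2$, the bracket in~\eqref{eq:final} is at least
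\[
1+\frac{\alpha_1+\alpha_2-1}{g}+\alpha_3c=1+\alpha_3\,(c-\sqrt2)\ \ge\ 1 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemma~\ref{lem:avg}, it suffices to give a resetting controller that is safe at level $(1/c,\sigma_w)$. At the start of a block $k\le t<\ell$, let $M$ be its running peak so far, with $M=0$ for $k=0$. Let $\cT$ be the set of $(1/c,M)$-valid trees on the block. The controller selects $\bar\tau$ by Lemma~\ref{lem:select}, starts from its root, and follows it by Lemma~\ref{lem:exec}. This uses only the nominal matrices of the block.

For the analysis, fix a feasible nominal model. Let $\cV_k$ be the set of $q\in\RR^2_+$ for which a $(1,q)$-valid tree exists on $k\le t<\infty$. This set is convex, because validity is jointly convex. It is also downward closed in $\RR^2_+$. We show that $\cV_k\cap\cC(M)\ne\emptyset$ at the start of every block.

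For $k=0$, run a controller that is safe at level $(1,\sigma_w)$ against all perturbations $\eta(t)=(\sigma_w+|\mu(t)|)e_t$ with $e_t\in\{-1,1\}^n$. They are admissible by~\eqref{eq:lump}, and the trajectories form a $(1,0)$-valid tree. So $0\in\cV_0\cap\cC(0)$.

Now let $q\in\cV_k\cap\cC(M)$, and let $\tau$ be the restriction to the block of an infinite $(1,q)$-valid tree. By~\eqref{eq:sim}, $\tau\in\cT$. Thus $\cT$ is nonempty and the block is completed safely, with some new peak $M\vee N$. For a node $\nu$ of $\tau$ at time $\ell-1$, the infinite subtree rooted at any child of $\nu$ is $(1,q\vee N_\nu)$-valid. By convexity, $R(q,\tau)\subset\cV_\ell$. Lemma~\ref{lem:select} now shows that $\cV_\ell$ meets $\cC(M\vee N)$, which completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:one}}]
If $\epsilon_A\epsilon_B=0$, one coordinate of every peak vanishes, so peaks are totally ordered. In each block, follow a $(1,M)$-valid tree that minimizes $s$. We maintain $M\in\cV_k$, which holds for $k=0$. Let $\tau$ be the restriction of an infinite $(1,M)$-valid tree, and let $\nu$ attain $s(\tau)$. Then $|N|\le s(\tau)=|N_\nu|$, so $M\vee N\le M\vee N_\nu\in\cV_\ell$. Hence $M\vee N\in\cV_\ell$, and Lemma~\ref{lem:avg} applies with $\theta=1$.

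For block-diagonal operators, \eqref{eq:lump} holds with $p(x(k),u(k))$ in place of $\mu(k)$. Call a tree valid if $r_\nu\ge\sigma_w+|p(x_\nu,u_\nu)|$. A feasible model has an infinite valid tree, and its subtrees provide a valid tree on every block. The proofs of Lemmas~\ref{lem:exec} and~\ref{lem:avg} carry over because $|p|$ is convex. So any choice of a valid tree in each block gives a safe resetting controller with $\theta=1$.
\end{proof}

\begin{thebibliography}{12}

\bibitem{langson}
W.~Langson, I.~Chryssochoos, S.~Rakovi\'c, and D.~Q. Mayne, ``Robust model predictive control using tubes,'' \emph{Automatica}, vol.~40, no.~1, pp. 125--133, 2004.

\bibitem{scokaert}
P.~O.~M. Scokaert and D.~Q. Mayne, ``Min-max feedback model predictive control for constrained linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~43, no.~8, pp. 1136--1142, 1998.

\bibitem{source}
S.~Chen, H.~Wang, M.~Morari, V.~M. Preciado, and N.~Matni, ``Robust closed-loop model predictive control via system level synthesis,'' arXiv:1911.06842, 2019.

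\bibitem{anderson}
J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni, ``System level synthesis,'' \emph{Annual Reviews in Control}, vol.~47, pp. 364--393, 2019.

\bibitem{khammash}
M.~Khammash and J.~B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, no.~4, pp. 398--412, 1991.

\bibitem{lumped}
S.~Chen, N.~Matni, M.~Morari, and V.~M. Preciado, ``System level synthesis-based robust model predictive control through convex inner approximation,'' arXiv:2111.05509, 2021.

\bibitem{filter}
S.~Chen, V.~M. Preciado, M.~Morari, and N.~Matni, ``Robust model predictive control with polytopic model uncertainty through system level synthesis,'' \emph{Automatica}, vol.~162, 2024.

\bibitem{lin21}
Y.~Lin, Y.~Hu, H.~Sun, G.~Shi, G.~Qu, and A.~Wierman, ``Perturbation-based regret analysis of predictive control in linear time varying systems,'' arXiv:2106.10497, 2021.

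\bibitem{liuozay}
Z.~Liu and N.~Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.

\bibitem{essick}
R.~Essick, J.-W. Lee, and G.~E. Dullerud, ``Control of linear switched systems with receding horizon modal information,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~9, 2014.

\bibitem{afhc}
M.~Lin, Z.~Liu, A.~Wierman, and L.~L.~H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{International Green Computing Conference}, 2012.

\bibitem{buchbinder}
N.~Buchbinder and J.~Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Mathematics of Operations Research}, vol.~34, no.~2, pp. 270--286, 2009.

\end{thebibliography}

\end{document}
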